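# Linear Programs and Convex Hulls in General Position: Output-Sensitive Bounds with a Dimension-Free Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a randomized algorithm for two problems in fixed dimension $d$. If $m$ constraints in general position define a polytope with $f$ vertices, it solves $q$ linear programs over them in expected time $O(m(m+f)^{2/3}\log^{1/3}m+f\log m+q\sqrt f)$. If $n$ points in general position have a convex hull with $f$ facets, it constructs the hull in expected time $O(n(n+f)^{2/3}\log^{1/3}n+f\log n)$. None of these exponents depends on $d$. For outputs of linear size, the exponents of the earlier bounds we know tend to 2 as $d$ grows, and a variant of our algorithm improves on them for every $d\ge 9$.

## 1. Introduction

In 1991 Seidel [S2] gave two very simple randomized algorithms. The first solves a linear program with $m$ constraints in $d$ variables in expected time $O(d!\,m)$. The second uses the first to construct the convex hull of $n$ points in $\mathbb R^d$, $d>3$, in expected time $O(n^{\gamma})$. Here and below $\gamma=\lfloor d/2\rfloor$.

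For a single program the dependence on $d$ has since dropped to a polynomial. This follows from Clarkson's reduction [C1] and the recent strongly polynomial algorithm of OpenAI, accelerated by Li, Tang, and Fang [LTF]. For fixed $d$, both of Seidel's bounds are optimal in the worst case. They can still be improved when many programs share their constraints, and when the hull has far fewer than $n^\gamma$ facets. This paper treats these two situations. It does not speed up a single linear program.

The first part concerns $q$ programs over the same $m$ constraints. Solving them separately takes $O(qm)$ time. Matoušek's data structure [M] reduces this to roughly $m+q+(mq)^{1-1/(\gamma+1)}$, a saving that disappears as $d$ grows. For constraints in general position that define a polytope with $f$ vertices, we obtain expected time
$$O\big(m(m+f)^{2/3}\log^{1/3}m+f\log m+q\sqrt f\big).$$
When $q$ and $f$ are $O(m)$, this is $O(m^{5/3}\log^{1/3}m)$ in every fixed dimension.

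The second part concerns convex hulls with $f$ facets. For $d\le5$ they can be found in time nearly linear in $n+f$; see [CSY], [AR]. For larger fixed $d$ and points in general position, the best bounds we know of are:

- $O(nf)$, by gift wrapping [CK];
- $O(n^2+f\log n)$, by Seidel's shelling algorithm [S1], with the first term lowered to $n^{2-2/(\gamma+1)+\varepsilon}$ in [M];
- $O(n\log f+(nf)^{1-1/(\gamma+1)}\log^{O(1)}n)$, by Chan [Ch];
- $O((n+(nf)^{1-1/\lceil d/2\rceil}+fn^{1-2/\lceil d/2\rceil})\log^{O(1)}n)$, by Chan, Snoeyink, and Yap [CSY].

For $f=\Theta(n)$ the smallest of these exponents is $2-2/\lceil d/2\rceil$. Our bound for points in general position is
$$O\big(n(n+f)^{2/3}\log^{1/3}n+f\log n\big).$$
Its exponent for $f=\Theta(n)$ is $5/3$, which is smaller for $d\ge13$. A variant in Section 4 extends the gain to $d\ge9$. More generally, if $f=n^a$ with $2/3<a<3/2$, we beat all the bounds above by a power of $n$ once $d$ is large enough.

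Our starting point is the algorithm of [S1], viewed as a sweep over an intersection of half-spaces. It solves one large linear program per constraint to learn when that constraint enters the sweep. We replace these programs by small relaxations, which are enlarged only when they predict an entry too early. Certificates with expiry times are familiar from kinetic data structures [BGH], and growing a constraint set on demand is used by Clarkson [C2]. What we add is a way of keeping the relaxations small. Every enlargement is taken from a shadow-vertex path [GS], and a random sample of facets lets us skip all but the end of that path. As in [S2], the analysis is easiest when read backwards.

## 2. Linear Programming

We work on a real RAM, with $d\ge3$ fixed. Let $H$ be a set of $m$ half-spaces $h=\{x: a_h\cdot x\le b_h\}$ in $\mathbb R^d$, with bounding hyperplanes $\partial h$. For $G\subseteq H$ let $P(G)$ be the intersection of its members. We assume that $P=P(H)$ is nonempty and bounded. Fix a vector $c$, and call $c\cdot x$ the *height* of $x$.

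By *general position* we mean the following. Any $d$ of the hyperplanes meet in exactly one point, called a *node*. No node lies on a further hyperplane, and different nodes have different heights. It follows that any $d$ of the vectors $c$ and $a_h$, $h\in H$, are linearly independent. Indeed, the line on which $d-1$ hyperplanes meet contains two nodes, so it is not orthogonal to $c$.

The polytope $P$ is simple, and its vertices are the nodes that lie in it. Number them $v_1,\dots,v_f$ by increasing height $t_1<\dots<t_f$. Let $B(v)$ be the set of $d$ constraints tight at a vertex $v$. We *name* an edge or a 2-face of $P$ by the $d-1$ or $d-2$ constraints tight on it. Names are looked up in balanced search trees, in time $O(\log m)$. Whenever we solve a linear program with $k$ constraints, we use [S2] and spend $O(k)$ expected time.

Once the graph of $P$ is known, further programs are cheap. The method is the familiar one of sampling and then walking [A].

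**Lemma 1.** *Given the graph of a simple polytope with $f$ vertices, any linear function can be maximized over it in expected time $O(\sqrt f)$.*

*Proof.* Draw $s=\lceil\sqrt f\rceil$ vertices independently at random. From the best of them, follow strictly improving edges until there is none. This ends at an optimum. The expected number of vertices better than the starting one is at most $\sum_{i=1}^f(1-i/f)^s\le f/(s+1)$. ∎

So the problem is to construct the graph. We find $v_1$ with one linear program, and the other vertices in order of height. Note that $-c$ is a strictly positive combination of the $a_g$, $g\in B(v_1)$. Hence $v_1$ is the unique lowest point of the cone $P(B(v_1))$, and the part of this cone below any given height is bounded.

Let $h\notin B(v_1)$. A *guard* of $h$ is a set $G$ with $B(v_1)\subseteq G\subseteq H\setminus\{h\}$. With a guard we associate two kinds of points.

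- For $t\ge t_1$, the point $y_G(t)$ maximizes $a_h\cdot x$ over $P(G)\cap\{c\cdot x\le t\}$.
- The *alarm* $z_G$ is the lowest point of $P(G)\cap\{a_h\cdot x\ge b_h\}$. If this region is empty, there is no alarm.

**Lemma 2.** *Let $G$ be a guard of $h$.*

(a) *The point $y_G(t)$ is unique and lies on at least $d-1$ hyperplanes of $G$.*

(b) *If the alarm exists, it is unique, is a node on $\partial h$, and has height $\tau>t_1$. For $t_1\le t<\tau$ the point $y_G(t)$ has height $t$ and satisfies $h$ strictly. Moreover $y_G(\tau)=z_G$.*

(c) *If $\partial h$ meets $P$, the alarm exists and is no higher than the lowest vertex of $P$ on $\partial h$.*

*Proof.* An optimal dual solution writes $a_h$ as a nonnegative combination of $c$ and the $a_g$, $g\in G$. By linear independence at least $d$ coefficients are positive. The corresponding constraints are tight at every maximizer, which gives (a).

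The lowest points of the region defining $z_G$ form a polytope whose vertices are nodes of equal height. So there is only one such point. It differs from $v_1$, and it lies on $\partial h$, since otherwise we could move it toward $v_1$. All points of $P(G)$ below height $\tau$ satisfy $h$ strictly. If $y_G(t)$ had height less than $t<\tau$, moving it toward $z_G$ would improve it. Finally, $z_G$ is the only point of $P(G)$ of height at most $\tau$ with $a_h\cdot x\ge b_h$. This gives (b).

Part (c) holds because $P\subseteq P(G)$. ∎

We now describe the sweep. Suppose $v_1,\dots,v_j$ have been processed. We store every edge whose lower endpoint has been processed, together with its processed endpoints. Such an edge is *alive* if its upper endpoint has not been processed. A priority queue, ordered by height, holds two kinds of nodes.

- A 2-face that contains an alive edge contains exactly two. Their names together determine a node. If this node is higher than $t_j$, it is in the queue as a *candidate*.
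- A constraint $h$ that is tight at none of $v_1,\dots,v_j$ is *waiting*. It has a guard $G_h$, and its alarm, if there is one, is in the queue.

We maintain the invariant that all entries are higher than $t_j$. The sweep ends when no edge is alive, that is, when $j=f$.

**Lemma 3.** *Let $j<f$, and let $z$ be a lowest entry of the queue. Then $z$ has height at most $t_{j+1}$. If $z$ is a candidate, then $z=v_{j+1}$. If $z$ is the alarm of $h$, let $E$ consist of the other $d-1$ constraints tight at $z$. Then $z=v_{j+1}$ if $E$ names an alive edge, and $z\notin P$ otherwise.*

*Proof.* At least one edge leads down from $v_{j+1}$, and all such edges are alive. If there are two, they span a 2-face whose candidate is $v_{j+1}$. If there is only one, its name is $B(v_{j+1})\setminus\{g\}$ for some $g$, and $v_{j+1}$ is the lowest vertex of the facet $P\cap\partial g$. Then $g$ is waiting, and Lemma 2(c) applies. In either case $z$ exists and has height in $(t_j,t_{j+1}]$.

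An alive edge contains all points of its line with height in this interval. So if $z$ is on the line of an alive edge, it is a node in $P$, and must be $v_{j+1}$. This covers candidates, and alarms for which $E$ names an alive edge.

Conversely, suppose the alarm of $h$ lies in $P$. Then it is $v_{j+1}$, and it is the lowest vertex on $\partial h$. The edge leading down from it is not contained in $\partial h$, so this alive edge has the name $E$. ∎

If $z=v_{j+1}$, we process it. We update its $d$ edges, recompute the candidates of the 2-faces containing it, and remove the alarms of the constraints in $B(v_{j+1})$. This takes $O(\log m)$ time. Every entry of height $t_{j+1}$ is among those removed or recomputed, so the invariant is preserved.

If $z\notin P$, we call it a *false alarm* and enlarge $G_h$. This cannot lower the alarm, so again the invariant is preserved.

With $G_h=H\setminus\{h\}$ there are no false alarms. The sweep then takes expected time $O(m^2+f\log m)$, and is the algorithm of [S1] in dual form. We shall start instead with guards of constant size. The question is what to add after a false alarm.

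The *trail* of $h$ is the set of vertices $v$ of $P$ such that $h\notin B(v)$ and $v$ maximizes $a_h\cdot x$ over $P\cap\{c\cdot x\le c\cdot v\}$. It always contains $v_1$. By convexity we may replace $P$ by $P(B(v))$ in this definition. Hence we can test in constant time whether a given vertex is on the trail.

**Lemma 4.** *Suppose that $v_1,\dots,v_j$ have been processed and that the lowest entry of the queue is a false alarm of $h$, with guard $G$. Let $u$ be a vertex on the trail of $h$ with $B(u)\subseteq G$. Then in expected time $O((|G|+\log m)\log m)$ we can find a vertex $v$ on the trail that is higher than $u$ and has $B(v)\not\subseteq G$.*

*Proof.* Let $\tau$ be the height of the alarm, so that $t_j<\tau<t_{j+1}$. Call a height $t$ *good* if $y_G(t)\in P$.

Since $B(u)\subseteq G$, we have $y_G(c\cdot u)=u$. Thus the height of $u$ is good. As $u$ satisfies $h$ strictly, that height is also less than $\tau$, so $u=v_\ell$ for some $\ell\le j$. The height $\tau$ is not good, by Lemma 2(b).

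For $\ell\le i\le j$ we test whether $t_i$ is good as follows. Compute $y=y_G(t_i)$, which has height $t_i$. If $y=v_i$, the answer is yes. Otherwise $y$ is not a node, so it lies on exactly $d-1$ hyperplanes of $H$, all from $G$. Then $y\in P$ if and only if these name an edge of $P$ that begins below $t_i$ and ends above it. The stored edges suffice to decide this. The test takes expected time $O(|G|+\log m)$.

Apply binary search to the sequence $t_\ell,\dots,t_j,\tau$, always keeping a good left end and a bad right end. No monotonicity is needed. After $O(\log m)$ tests we have consecutive terms $t_i$ and $t'$ with $t_i$ good and $t'$ not good. Note that $t'\le t_{i+1}$. We show that $v=v_i$ is as required.

First we claim that for no $s\in[t_i,t')$ does $y_G(s)$ lie in the relative interior of an edge of $P$. Suppose it did, and let $E$ be the name of the edge. Then $E\subseteq G$, and by optimality $a_h$ is a nonnegative combination of $c$ and the $a_g$, $g\in E$. The edge reaches at least height $t_{i+1}$, so it contains a point of height $t'$. The same combination proves that this point is $y_G(t')$. Then $t'$ would be good, a contradiction.

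The point $y_G(t_i)$ is in $P$ and lies on at least $d-1$ hyperplanes. By the claim it is a vertex, and so it is $v_i$. It satisfies $h$ strictly, and it is optimal over a region containing $P\cap\{c\cdot x\le t_i\}$. Hence $v_i$ is on the trail.

Suppose that $B(v_i)\subseteq G$. Then $P(G)$ and $P$ coincide near $v_i$. As $s$ decreases to $t_i$, the point $y_G(s)$ tends to $v_i$, by compactness and uniqueness. For $s$ slightly above $t_i$ it is therefore in $P$. It has height $s$, so it is not a vertex, and it lies on $d-1$ hyperplanes. This contradicts the claim. Hence $B(v_i)\not\subseteq G$. In particular $v_i\ne u$, so $v_i$ is higher than $u$. ∎

It remains to give each constraint a starting vertex near the end of its trail. Let $k$ be a positive integer. Put each constraint into a set $R$ independently with probability $1/k$. Let $U$ consist of $v_1$ and all vertices of $P$ on the hyperplanes of $R$.

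For $h\notin B(v_1)$, let $u_h$ be the highest vertex of $U$ on the trail of $h$. Let $K_h$ be the union of the sets $B(v)$ over the trail vertices $v$ higher than $u_h$. There may be many such vertices, but they involve few constraints.

**Lemma 5.** *$\mathbf E|K_h|\le k$ and $\mathbf E|K_h|^2\le2k^2$.*

*Proof.* Read the trail from the top down, and list the constraints tight at its vertices in order of first appearance, breaking ties in a fixed way. This list does not depend on $R$, and $K_h$ is an initial segment of it. No member of $K_h$ is in $R$, for otherwise $U$ would contain a trail vertex higher than $u_h$. Hence $\Pr(|K_h|\ge i)\le(1-1/k)^i$. So $|K_h|$ is dominated by a geometric variable with mean $k$, whose second moment is $2k^2-k$. ∎

We can now state the algorithm. Since $f$ is unknown, it proceeds in *trials*, each with a guess $N\ge m$ and with $k=\lceil(N/\log m)^{1/3}\rceil$.

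1. Draw $R$. For each $g\in R$, solve one linear program to find a vertex of $P$ on $\partial g$, or to learn that there is none. Find the other vertices on $\partial g$ by graph search, determining the far end of each edge by scanning $H$. Abandon the trial if more than $8dN/k$ vertices are listed, counted once for each $g$.
2. For each $h\notin B(v_1)$, scan $U$ to find $u_h$. Set $G_h=B(v_1)\cup B(u_h)$ and compute the alarm.
3. Run the sweep. At a false alarm of $h$, apply Lemma 4 with $u=u_h$, add $B(v)$ to $G_h$, and recompute the alarm. Abandon the trial if more than $N$ vertices are found.

**Theorem 1.** *Let $d\ge3$ be fixed. Suppose that $m$ half-spaces in $\mathbb R^d$ and a vector $c$ are in general position, and that the half-spaces intersect in a nonempty polytope $P$ with $f$ vertices. Then the graph of $P$ can be constructed in expected time*
$$O\Big(\min\big\{m^2,\ m(m+f)^{2/3}\log^{1/3}m\big\}+f\log m\Big).$$
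*After that, each linear program over these constraints, with an arbitrary objective, can be solved in expected time $O(\sqrt f)$.*

*Proof.* A trial that is not abandoned is correct by Lemma 3, whatever the random choices were. We bound the expected cost of a trial.

Step 1 solves an expected number $m/k$ of linear programs and scans $H$ at most $O(N/k)$ times. Step 2 performs $O(mN/k)$ constant-time tests. Processing vertices and initializing the queue take $O(N\log m)$ time.

Each false alarm of $h$ adds to $G_h$ at least one new member of $K_h$, and nothing from outside $K_h$. So $h$ has at most $|K_h|$ false alarms, and $|G_h|\le2d+|K_h|$ throughout. By Lemmas 4 and 5, all false alarms together take expected time $O(mk(k+\log m)\log m)$.

Put $W(N)=mN^{2/3}\log^{1/3}m$. Since $\log m=O(k)$, a trial takes expected time $O(W(N)+N\log m)$. This is $O(W(N))$ as long as $W(N)\le m^2$.

Run independent trials with $N=m,2m,4m,\dots$ until one succeeds. If a guess with $W(N)>m^2$ is reached, run the sweep with the guards $H\setminus\{h\}$ instead, in expected time $O(m^2+f\log m)$. Apart from the term $f\log m$, which is paid at most once, the guess $N$ thus costs $O(\min\{W(N),m^2\})$.

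Each vertex lies on $d$ hyperplanes, so step 1, if run to the end, lists $df/k$ vertices in expectation. By Markov's inequality a trial with $N\ge f$ is abandoned with probability at most $1/8$.

Let $N_0\le2(m+f)$ be the first guess that is at least $f$. The costs of the guesses made up to $N_0$ are bounded by a geometric series with sum $O(\min\{W(N_0),m^2\})$. The $i$th guess after $N_0$ is reached with probability at most $8^{-i}$, and its cost bound is larger by a factor of at most $2^{2i/3}$. Summing gives the first assertion. The second is Lemma 1. ∎

## 3. Convex Hulls

Let $S$ be a set of $n>d$ points in $\mathbb R^d$, no $d+1$ of them on a hyperplane. As in [S2], constructing the hull means constructing its facet graph, in which two facets are adjacent when they share a ridge.

Choose a point $o$ in the interior of the hull that lies on no hyperplane spanned by $d$ points of $S$. Associate with $p\in S$ the half-space $(p-o)\cdot x\le1$. These half-spaces intersect in the polar polytope of the hull, and its graph is the facet graph we want.

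Any $d$ of the vectors $p-o$ are linearly independent, by the choice of $o$. No $d+1$ of the bounding hyperplanes share a point $x$, since the corresponding points of $S$ would lie on the hyperplane $(p-o)\cdot x=1$. So Theorem 1 applies once we have $o$ and a vector $c$ that gives the nodes different heights.

Both can be supplied by the usual symbolic perturbation. Let $o_0$ be the centroid of $d+1$ points of $S$, and take
$$o=o_0+(\eta,\eta^2,\dots,\eta^d),\qquad c=(1,\delta,\dots,\delta^{d-1}).$$
A nonconstant affine function evaluated at $o$ is a nonzero polynomial in $\eta$. Hence all sufficiently small $\eta>0$ are suitable. For such an $\eta$, the difference in height of two distinct nodes is a nonzero polynomial in $\delta$, so all sufficiently small $\delta>0$ are suitable.

For fixed $d$, every geometric test in Section 2, including those inside the algorithm of [S2], asks for the sign of a rational function of bounded degree in $\eta$, $\delta$, and a bounded number of input coordinates. Its sign for infinitesimal $\delta\ll\eta$ can be read from the lowest-order coefficients in constant time. The same choice of $c$ can be used in Theorem 1, so there too only the hyperplanes need be in general position.

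Finally, we may interleave our algorithm with the hull algorithm of [S2] and stop when either finishes. This gives the following strengthening of its bound.

**Theorem 2.** *Let $d>3$ be fixed. If no $d+1$ of $n>d$ given points in $\mathbb R^d$ lie on a hyperplane, and their convex hull has $f$ facets, then the hull can be constructed in expected time*
$$O\Big(\min\big\{n^{\lfloor d/2\rfloor},\ n(n+f)^{2/3}\log^{1/3}n+f\log n\big\}\Big).$$

## 4. Remarks

The constants in Theorem 1 can be made polynomial in $d$, provided that a vector $c$ in general position is given. Clarkson's algorithm [C1], with [LTF] for its subproblems of $O(d^2)$ constraints, solves a program with $k$ constraints in expected time $d^{O(1)}k$. The rest of Section 2 consists of linear algebra in dimension $d$ and searches with keys of length at most $d$, and $\log f\le d\log m$. So for variable $d$ the bounds of Theorem 1 hold with an additional factor $d^{O(1)}$.

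For moderate fixed $d$, range searching lowers the exponent further. We use the following result of Matoušek [M].

**Fact 1.** *Fix $d\ge4$ and $\varepsilon>0$, and let $r\le M\le r^\gamma$. A set of $r$ half-spaces in $\mathbb R^d$ can be preprocessed in time $O(M^{1+\varepsilon})$ so that a linear program over these and $O(1)$ further half-spaces, given with the objective, can be solved in time $O(r^{1+\varepsilon}/M^{1/\gamma})$.*

Put $\theta=\gamma/(\gamma+1)$, and choose the admissible $M$ closest to $(rq)^\theta$. Then $q$ queries take time $O(r+q+(rq)^\theta)$, up to an arbitrarily small power of $rq$.

**Theorem 3.** *Fix $d\ge4$ and $\varepsilon>0$, and let*
$$\beta=\max\Big\{\frac32,\ \frac{5\gamma}{3\gamma+2}\Big\}.$$
*Under the hypotheses of Theorem 1, the graph of $P$ can be constructed in expected time $O((m+f)^{\beta+\varepsilon})$. Under those of Theorem 2, the hull can be constructed in expected time $O((n+f)^{\beta+\varepsilon})$.*

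*Proof.* We change the three steps of a trial. Throughout we ignore arbitrarily small powers of $N$.

Step 1 amounts to an expected number $O(N/k)$ of linear programs over $H$, each restricted to a hyperplane or a line. We solve them using Fact 1.

In step 2 we no longer find $u_h$. Let $G^*$ be the union of the sets $B(u)$, $u\in U$. It has $O(N/k)$ members. For each $h\notin B(v_1)$, use Fact 1 to find the lowest point $z$ of $P(G^*)\cap\{a_h\cdot x\ge b_h\}$. This is the alarm of the guard $G^*\setminus\{h\}$. If it does not exist, then $\partial h$ misses $P$, and $h$ needs no alarm. Otherwise $z$ is higher than $u_h$, because that guard contains $B(u_h)$. Let $G_h$ consist of $B(v_1)$ and the $d-1$ constraints other than $h$ that are tight at $z$. Its alarm is still $z$. Steps 1 and 2 now take expected time $O(N+(N^2/k)^\theta)$.

In step 3 the first false alarm of $h$ is treated separately. Let $\tau$ be its height. The section of $P$ at height $\tau$ is a simple polytope with $O(N)$ vertices. They correspond to the alive edges, and two are adjacent when the edges share a 2-face. We keep the alive edges in an array, so that they can be sampled. Lemma 1 then finds the point $y$ of the section that maximizes $a_h\cdot x$, in expected time $O(\sqrt N\log m)$.

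Since the alarm is false, $y$ satisfies $h$ strictly. Let $e$ be the alive edge through $y$, and $E$ its name. Then
$$a_h=\lambda c+\sum_{g\in E}\mu_ga_g,\qquad \mu_g\ge0,$$
where $\lambda\ne0$ by linear independence.

- If $\lambda<0$, then $y$ maximizes $a_h\cdot x$ over the part of $P$ at or above height $\tau$. So $\partial h$ misses that part. It misses the part below $\tau$ by Lemma 2(c). We delete the alarm of $h$.
- If $\lambda>0$, then each point of $e$ is the unique maximizer of $a_h\cdot x$ over the part of $P$ no higher than itself. So the lower endpoint $w$ of $e$ is on the trail, and no trail vertex has height in $(c\cdot w,\tau]$. As $u_h$ is below height $\tau$, it is no higher than $w$. We add $B(w)$ to $G_h$, recompute the alarm, and apply Lemma 4 with $u=w$ at later false alarms.

Every later false alarm adds a new member of $K_h$, as before. A trial therefore takes expected time
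$$O\big((N^2/k)^\theta+Nk^2+N^{3/2}\big).$$
Choosing $k=\Theta(N^{(\gamma-1)/(3\gamma+2)})$ makes the first two terms $O(N^{5\gamma/(3\gamma+2)})$.

We double $N$ until a trial succeeds. Trials with $N\ge f$ are abandoned with probability at most $1/8$, and $\beta<2$, so the expected costs again form a convergent series. The statement about hulls follows by the reduction of Section 3. ∎

We have $\beta=3/2$ for $d\le13$, and $\beta<5/3$ for all $d$. Hence $\beta<2-2/\lceil d/2\rceil$ whenever $d\ge9$, which is the comparison made in the introduction.

Our improvements have a limited range. The expected cost of step 1 includes $m/k$ linear programs even if almost all constraints are redundant, so Theorem 1 does not beat gift wrapping when $f\le m^{2/3}$. For $f\ge m^{3/2}$ it only matches [S1]. For degenerate input, $f$ must be read as the output size after perturbation, which can be much larger than the true size. Finally, Lemma 1 suggests $O(m\sqrt f+f\log m)$ as a natural target. A uniform random sample of the vertices, in place of our sample of facets, would shorten the trails enough to reach it. We do not know how to draw such a sample before the sweep.
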